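# ON THE SAMPLE SIZE AT WHICH MONTE CARLO APPROXIMATIONS OF NONSEPARABLE STOCHASTIC PROGRAMS BECOME EXACT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a convex stochastic program in $m\ge16$ variables. Suppose that the expected cost grows at rate at least $c$ away from its unique optimal solution, and that the directional derivatives of the random costs at that point are bounded by $\kappa$, both in the $\ell_1$ norm. We prove that the Monte Carlo approximation has exactly the true optimal solution, with probability at least $1-\delta$, once the sample size is of order
$$(\kappa/c)^2\left[\log m\,(\log\log m)^2+\log(1/\delta)\right].$$
No separability is assumed. The separable median problem of Shapiro and Homem-de-Mello is therefore the hardest problem in this class, up to a factor of order $(\log\log m)^2$. The bound also holds, with $M$ in place of $m$, for the trace norm on any subspace of symmetric $M\times M$ matrices. For the same norms we prove a second, problem-specific estimate. After $O((\kappa/\varepsilon)^2\log m\log M)$ observations are set aside, the failure probability is at most $64m\kappa/\varepsilon$ times the largest probability that one fixed feasible direction has sample slope below $\varepsilon$. This gives a finite-sample form of the Large Deviations estimate with a prefactor linear in the dimension.

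**Key words.** Stochastic programming, sample average approximation, sharp minima, Large Deviations theory, functions of exponential type

**AMS subject classifications.** 90C15, 90C25, 60F10

## 1. Introduction.

Let $\Theta\subset\mathbb R^m$ be closed and convex, and let $h(\cdot,\omega)$ be a random convex function. We compare the stochastic program
$$\operatorname*{Min}_{x\in\Theta}\ \{f(x):=\mathbb E\,h(x,\omega)\}\tag{1.1}$$
with its approximation by an i.i.d. sample $\omega^1,\dots,\omega^N$,
$$\operatorname*{Min}_{x\in\Theta}\ \Big\{\hat f_N(x):=N^{-1}\sum_{l=1}^N h(x,\omega^l)\Big\}.\tag{1.2}$$

Suppose that $f(x)\ge f(\bar x)+c\|x-\bar x\|$ on $\Theta$, and that the directional derivatives of $h(\cdot,\omega)$ at $\bar x$ are bounded by $\kappa$. Shapiro and Homem-de-Mello [14] showed that (1.2) then has the exact solution $\bar x$, except with a probability that decays exponentially in $N$, with exponent at least $c^2/(2\kappa^2)$. Their theorem concerns a fixed problem as $N\to\infty$. It does not determine when the decay begins, or how this depends on $m$.

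They did answer this question for the median problem
$$\operatorname*{Min}_{x\in\mathbb R^m}\ \mathbb E\sum_{i=1}^m|\xi_i-x_i|,\tag{1.3}$$
where the $\xi_i$ are independent and uniform on an odd number $r\ge3$ of equally spaced points centered at zero. This problem has $r^m$ scenarios, and about $2r^2\log(2m/\delta)$ observations solve it exactly with probability $1-\delta$. In the $\ell_1$ norm its constants are $c=1/r$ and $\kappa=1$. The choice of norm matters: in the Euclidean norm $(\kappa/c)^2=r^2m$, so an estimate in terms of the Euclidean constants cannot explain the example.

The calculation for (1.3) treats each coordinate separately. On the strength of a numerical experiment, it was suggested in [14, sections 4.2 and 5] that separability is not the main reason for the fast convergence. We prove two forms of this suggestion.

* Every convex problem with $\ell_1$ constants $c=1/r$ and $\kappa=1$ is solved exactly, with probability at least $1-\delta$, by $O(r^2[\log m(\log\log m)^2+\log(1/\delta)])$ observations (Theorem 2.1).
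* In (1.3), failure is a union of $2m$ events, each concerning one fixed direction. Every convex problem with bounded directional derivatives obeys a similar bound, at the price of a margin $\varepsilon$ in the slope, a factor $32\kappa/\varepsilon$, and $O((\kappa/\varepsilon)^2\log^2m)$ observations (Theorem 3.1).

Both results are proved for a class of norms that contains the $\ell_1$ norm and the trace norm. The first is false for the $\ell_\infty$ norm.

Let us compare this with earlier work. Shapiro, Homem-de-Mello and Kim [15] related the exponent of a piecewise linear problem to a condition number. Their analysis uses a finite set of directions, which may be exponentially large in $m$. Estimates obtained by counting or covering the feasible set are at least linear in $m$ in general [7], [13, section 5.3]. For approximate solution of general convex problems, linear dependence is necessary, also in the $\ell_1$ setting (Feldman [4]); the Euclidean rate was determined, up to logarithms, by Carmon, Livni and Yehudayoff [2]. Bounds free of covering numbers hold under strong convexity or after regularization [8], [12], but they concern approximate solutions. Tian and Royset [18] give general conditions for eventual exactness. None of these results gives a logarithmic sample size for exact solution of nonseparable problems.

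The proof in [14] rests on uniform convergence of the directional derivatives. That convergence can require a sample of order $m$ (section 4.3), so we argue differently. We select a direction in which the sample problem fails, and measure how well it can be predicted from the first $j$ observations. This quantity can grow by a factor of at most $2m$ in total. Sharpness forces it to grow geometrically in $j$, unless failure is very unlikely.

Using fresh observations to make geometric progress is reminiscent of the golfing scheme of Gross [6]. In the $\ell_1$ norm, a direct argument of this kind spends about $\log m$ observations on each doubling, and so gives $\log^2m$. An inequality for entire functions reduces the cost of a doubling to about $(\log\log m)^2$.

Section 2 proves the sample size estimate and section 3 the reduction to one direction. Section 4 contains the lower bound, applications and counterexamples. Section 5 records what remains open.

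## 2. Logarithmic sample size.

Throughout, $h(\cdot,\omega)$ is real valued and convex, $h(x,\cdot)$ is integrable for each $x$, and $\bar x\in\Theta$. We write $h'_\omega(d)$, $f'(d)$ and $\hat f'_N(d)$ for the directional derivatives at $\bar x$. Then $f'(d)=\mathbb E\,h'_\omega(d)$ by [14, Proposition 2.2]. Let $T$ be the tangent cone to $\Theta$ at $\bar x$. We exclude the trivial case $T=\{0\}$, and write $a_+:=\max\{a,0\}$.

Let $\mathbb S^M$ be the space of real symmetric $M\times M$ matrices, with $\langle V,D\rangle:=\operatorname{tr}(VD)$. The trace norm $\|D\|_{\rm tr}$ is the sum of the absolute values of the eigenvalues of $D$. Its dual is the operator norm $\|\cdot\|_{\rm op}$.

**Assumption (N)** The norm on $\mathbb R^m$ has the form $\|d\|=\|\Lambda d\|_{\rm tr}$, where $\Lambda:\mathbb R^m\to\mathbb S^M$ is linear and injective and $M\ge16$.

Note that $m\le M^2$, and that $M\ge16$ can always be arranged by padding with zeros. Diagonal matrices give the $\ell_1$ norm with $M=\max\{m,16\}$. More generally they give $\|Ld\|_1$ for any injective matrix $L$ with $M$ rows. The map $D\mapsto\frac12\left(\begin{smallmatrix}0&D\\D^\top&0\end{smallmatrix}\right)$ gives the trace norm of rectangular matrices, and hence the Euclidean norm. Block diagonal maps give sums of such norms.

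**Assumption (A)** For some $c>0$ we have $f(x)\ge f(\bar x)+c\|x-\bar x\|$ on $\Theta$. Equivalently, $f'(d)\ge c\|d\|$ on $T$.

**Assumption (B)** For some $\kappa>0$, almost surely $|h'_\omega(d)|\le\kappa\|d\|$ for all $d\in\mathbb R^m$.

Assumptions (A) and (B) are those of [14, Theorem 3.1]. Together they imply $c\le\kappa$. Put $S:=\{d\in T:\|d\|=1\}$ and define the failure event
$$\mathcal F_N:=\{\hat f'_N(d)\le0\text{ for some }d\in S\}.$$
Outside $\mathcal F_N$, the point $\bar x$ is the unique optimal solution of (1.2). The converse holds when the functions are piecewise linear and $\Theta$ is polyhedral.

**THEOREM 2.1.** *There is an absolute constant $C$ with the following property. If (N), (A) and (B) hold and*
$$N\ge C(\kappa/c)^2\log M\,(\log\log M)^2,$$
*then*
$$P(\mathcal F_N)\le\exp\Big(-\frac{Nc^2}{C\kappa^2}\Big).$$
*In particular, $\bar x$ is the unique optimal solution of (1.2) with probability at least $1-\delta$ whenever*
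$$N\ge C(\kappa/c)^2\left[\log M\,(\log\log M)^2+\log(1/\delta)\right].\tag{2.1}$$

The proof uses three lemmas. We begin with constructions that need only (N) and (B), and that will be used again in section 3. Dividing $h$ by $4\kappa$, we assume in the proofs that $\kappa=1/4$.

First we extend $h'_\omega$ to all of $\mathbb S^M$. With distance measured in the trace norm, put
$$\eta(D,\omega):=\inf_{d\in\mathbb R^m}\big\{h'_\omega(d)+\kappa\|D-\Lambda d\|_{\rm tr}\big\}+2\kappa\operatorname{dist}(D,\Lambda T).$$
The first term is sublinear and $\kappa$-Lipschitz, and it equals $h'_\omega(d)$ at $D=\Lambda d$. Thus $\eta(\cdot,\omega)$ is sublinear and $\frac34$-Lipschitz, and $\eta(\Lambda d,\omega)=h'_\omega(d)$ for $d\in T$.

Let $\Lambda e$ be a point of $\Lambda T$ nearest to $D$. Then $\|D-\Lambda e\|_{\rm tr}\le\|D\|_{\rm tr}$ and $\eta(D,\omega)\ge h'_\omega(e)+\kappa\|D-\Lambda e\|_{\rm tr}$. Consequently, for $0<\varepsilon\le\kappa$,
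$$\eta(D,\omega)-\varepsilon\|D\|_{\rm tr}\ \ge\ h'_\omega(e)-\varepsilon\|e\|,\qquad\|e\|\le2\|D\|_{\rm tr}.\tag{2.2}$$
The vector $e\in T$ does not depend on $\omega$.

Next we select a failing direction. Let $p:=P(\mathcal F_N)$, which we may assume positive. On $\mathcal F_N$ choose measurably a direction $d\in S$ with $\hat f'_N(d)\le0$ (see [11, Chapter 14] for the measurable selections used here and below). Apply this selection rule after an independent, uniformly random permutation of the sample. Put $u:=\Lambda d$ on $\mathcal F_N$ and $u:=0$ elsewhere. Then
$$\|u\|_{\rm tr}=\mathbf 1_{\mathcal F_N},\qquad\sum_{l=1}^N\eta(u,\omega^l)\le0,\tag{2.3}$$
and the joint law of $(\omega^1,\dots,\omega^N,u)$ is invariant under permutations of the observations.

For $0\le j\le N$ define
$$\Phi_j:=\sup\big\{\mathbb E\langle V,u\rangle_+:\ V=V(\omega^1,\dots,\omega^j)\in\mathbb S^M,\ \|V\|_{\rm op}\le1\big\},\tag{2.4}$$
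and put $\Phi_j:=\Phi_N$ for $j>N$. By uniform approximation, the supremum may be restricted to measurable $V$ with finitely many values. Permutation invariance gives
$$\mathbb E\langle Z,u\rangle_+\le b\,\Phi_j\tag{2.5}$$
whenever $\|Z\|_{\rm op}\le b$ and $Z\in\mathbb S^M$ is a function of any fixed set of at most $j$ observations.

**LEMMA 2.2.** (a) *We have $p/(2m)\le\Phi_0\le\Phi_1\le\dots\le p$.*

(b) *Let $\bar\eta:=\sum_lw_l\,\eta(\cdot,\omega^l)$ with deterministic weights $w_l\ge0$. Let $\varepsilon>0$, and let $V,Y,Y^0$ be bounded random matrices such that, almost surely,*
$$\langle\varepsilon V+Y,\cdot\rangle\le\bar\eta\quad\text{and}\quad\langle Y^0,\cdot\rangle\le\bar\eta\quad\text{on }\mathbb S^M.$$
*Then*
$$\varepsilon\,\mathbb E\langle V,u\rangle_+\le\mathbb E\langle-Y,u\rangle_++\mathbb E\langle-Y^0,u\rangle_+.$$

*Proof.* (a) Only the first inequality needs proof. By Auerbach's lemma, $\mathbb R^m$ has a basis of unit vectors whose coordinate functionals have norm one. By the Hahn–Banach theorem these functionals have the form $d\mapsto\langle V_i,\Lambda d\rangle$ with $\|V_i\|_{\rm op}\le1$. Hence
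$$\mathbf 1_{\mathcal F_N}\le\sum_{i=1}^m\big(\langle V_i,u\rangle_++\langle-V_i,u\rangle_+\big).$$
Taking expectations gives $p\le2m\Phi_0$.

(b) The numbers $\mathbb E\,\eta(u,\omega^l)$ are all equal, so they are nonpositive by (2.3). Therefore $\mathbb E\,\bar\eta(u)\le0$, and
$$\mathbb E[\bar\eta(u)_+]\le\mathbb E[(-\bar\eta(u))_+]\le\mathbb E\langle-Y^0,u\rangle_+.$$
Combine this with $\varepsilon\langle V,u\rangle_+\le\bar\eta(u)_++\langle-Y,u\rangle_+$. ∎

The second lemma is a variant of Bernstein's inequality for functions of exponential type. It permits slow exponential growth on the real axis.

**LEMMA 2.3.** *Let $H\ge3$ and $\tau>0$. Suppose that $g$ is entire and*
$$|g(z)|\le e^{H+\tau|\operatorname{Im}z|}\quad(z\in\mathbb C),\qquad|g(s)|\le e^{\tau|s|/\log H}\quad(s\in\mathbb R).$$
*Then $|g'(0)|\le55\tau$.*

*Proof.* Put $\alpha:=1/\log H\le1$. The function $g(z)e^{i\tau z}$ is bounded and analytic in the upper half-plane. The logarithm of its modulus is therefore at most the Poisson integral of its boundary values [5, Chapter II]. For $z=x+iy$ with $y\ge0$, this gives
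$$\log|g(z)|\le\tau y+\int_{-\infty}^\infty\frac{\min\{\alpha\tau|x+ys|,H\}}{\pi(1+s^2)}\,ds.$$
Let $|z|=1/\tau$. The numerator is then at most $1+\min\{\alpha|s|,H\}$. Splitting the integral at $|s|=H$, we obtain
$$\log|g(z)|\le2+\frac\alpha\pi\log(1+H^2)+\frac2\pi\le2+\frac5\pi<4.$$
The lower half-plane is treated in the same way. Cauchy's estimate gives $|g'(0)|\le e^4\tau<55\tau$. ∎

The third lemma is the main step. It shows that an average over many observations acts on $u$ almost as if it depended only on the first $j$, provided that $\Phi$ grows slowly after $j$. The argument is modeled on Sinclair's theorem that a Hermitian element of a Banach algebra has norm equal to its spectral radius [16]. The random product in the proof is a matrix version of the Poisson estimator of an exponential (see [1]). From now on $H:=\log(2M^2)>6$.

**LEMMA 2.4.** *Let $0<\tau\le1$ and $\theta:=\tau/(2\log H)$. Suppose that $j<N$ satisfies*
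$$\Phi_{j+k}\le e^{\theta^2k}\,\Phi_j\quad\text{for all }k\ge0.\tag{2.6}$$
*Let $Y$ be the average of $Y_{j+1},\dots,Y_N\in\mathbb S^M$, where $Y_l$ is a function of $(\omega^1,\dots,\omega^j,\omega^l)$ and $\|Y_l\|_{\rm op}\le1$. Then*
$$\mathbb E\langle Y,u\rangle_+\le55\tau\,\Phi_j+\mathbb E\big[\|Y\|_{\rm op}\mathbf 1\{\|Y\|_{\rm op}>\tau\}\big].$$

*Proof.* Fix $s>0$. Let $K$ be a Poisson variable with mean $s/\theta$, and let $l_1,l_2,\dots$ be uniform on $\{j+1,\dots,N\}$. Take these auxiliary variables independent of each other and of $(\omega^1,\dots,\omega^N,u)$. Form the ordered product
$$\Pi:=(I+i\theta Y_{l_1})\cdots(I+i\theta Y_{l_K}).$$
Averaging over the indices gives $(I+i\theta Y)^K$. Averaging next over $K$ gives $e^{isY}$. Since each $Y_l$ is symmetric,
$$\|\Pi\|_{\rm op}\le(1+\theta^2)^{K/2}\le e^{\theta^2K/2}.$$

Let $Z$ be the symmetric part of the entrywise imaginary part of $\Pi$. Then $\|Z\|_{\rm op}\le e^{\theta^2K/2}$, and the mean of $Z$ over the auxiliary variables is $\sin(sY)$. When those variables are fixed, $Z$ depends on at most $j+K$ observations. By Jensen's inequality, (2.5) and (2.6),
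$$\mathbb E\langle\pm\sin(sY),u\rangle_+\le\Phi_j\,\mathbb E\,e^{3\theta^2K/2}=\Phi_j\exp\Big(\frac s\theta\big(e^{3\theta^2/2}-1\big)\Big)\le\Phi_j\,e^{2\theta s}.\tag{2.7}$$
The last step uses $\theta\le1/2$.

Let $\chi$ be the indicator of the event $\{\langle Y,u\rangle>0,\ \|Y\|_{\rm op}\le\tau\}$, and define the entire function
$$g(z):=\Phi_j^{-1}\,\mathbb E\big[\chi\operatorname{tr}(\sin(zY)\,u)\big].$$
It is odd and $0\le\chi\le1$, so (2.7) gives $|g(s)|\le e^{2\theta|s|}=e^{\tau|s|/\log H}$ for real $s$. Where $\chi=1$ we have $\|\sin(zY)\|_{\rm op}\le e^{\tau|\operatorname{Im}z|}$. By (2.3) and Lemma 2.2(a),
$$|g(z)|\le\frac p{\Phi_j}\,e^{\tau|\operatorname{Im}z|}\le2m\,e^{\tau|\operatorname{Im}z|}\le e^{H+\tau|\operatorname{Im}z|}.$$
Lemma 2.3 now gives $\mathbb E[\chi\langle Y,u\rangle]=\Phi_j\,g'(0)\le55\tau\Phi_j$. On the event $\{\|Y\|_{\rm op}>\tau\}$ we use $\langle Y,u\rangle_+\le\|Y\|_{\rm op}$. ∎

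We also need the matrix Azuma inequality [19, Theorem 7.1]. Let $\zeta$ be the operator norm of the average of $k$ martingale differences in $\mathbb S^M$, each of operator norm at most $b$. Then $P(\zeta\ge x)\le2Me^{-kx^2/(8b^2)}$ for $x>0$. Integrating this tail gives
$$\mathbb E[\zeta\mathbf 1\{\zeta>x\}]\le4Mx\,e^{-kx^2/(8b^2)}\qquad\text{if }kx^2\ge4b^2.\tag{2.8}$$
The same bounds hold for scalar martingale differences.

**Proof of Theorem 2.1.** Recall that $c\le\kappa=1/4$. Put $\tau:=c/220$ and $\theta:=\tau/(2\log H)$. Since $H\le3\log M$, a sufficiently large $C$ ensures that
$$N\ge16H(\log H)^2/\tau^2.\tag{2.9}$$

Choose $j\ge0$ to maximize $e^{-\theta^2j}\Phi_j$. Then (2.6) holds. Also $p\,e^{-\theta^2j}\ge\Phi_0\ge p/(2m)$, so $j\le H/\theta^2\le N/2$.

Apply (2.2) with $\varepsilon=c$ and use (A). This gives $\mathbb E\,\eta(D,\omega)\ge c\|D\|_{\rm tr}$ for all $D$. Thus, for each fixed $V$ with $\|V\|_{\rm op}\le1$, the functional $\langle cV,\cdot\rangle$ lies below $\mathbb E\,\eta(\cdot,\omega)$.

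By Strassen's theorem [17, Theorem 1], a linear functional below the expectation of uniformly Lipschitz random sublinear functions is the expectation of a measurable linear minorant of those functions. Hence there is a measurable $G_V(\omega)\in\mathbb S^M$ with
$$\langle G_V(\omega),\cdot\rangle\le\eta(\cdot,\omega),\qquad\mathbb E\,G_V=cV.$$
The first property implies $\|G_V\|_{\rm op}\le3/4$.

Now let $V=V(\omega^1,\dots,\omega^j)$ take finitely many values in the unit ball of the operator norm. Define
$$Y:=\frac1{N-j}\sum_{l>j}\big(G_V(\omega^l)-cV\big),\qquad Y^0:=\frac1{N-j}\sum_{l>j}G_0(\omega^l).$$
Lemma 2.2(b) applies with $\varepsilon=c$ and equal weights on the indices $l>j$. Given the first $j$ observations, the terms of each average are independent, have mean zero and have operator norm at most one. Apply Lemma 2.4 and (2.8) to $-Y$ and $-Y^0$, and take the supremum over $V$. We obtain
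$$c\,\Phi_j\le110\tau\,\Phi_j+8M\tau\,e^{-N\tau^2/16}.$$
Since $c=220\tau$, it follows that
$$p\le2m\Phi_j\le M^3e^{-N\tau^2/16}.$$
Finally, (2.9) gives $N\tau^2/32\ge3\log M$, so $p\le e^{-N\tau^2/32}$. In the original scaling $\tau=c/(880\kappa)$, which proves the theorem. ∎

## 3. Reduction to a single direction.

Theorem 2.1 describes the worst case for given $c$ and $\kappa$. A particular problem may converge much faster. For every problem we have the lower bound
$$P(\mathcal F_N)\ge\sup_{d\in S}P\big(\hat f'_N(d)\le0\big),\tag{3.1}$$
whose right hand side involves only sums of real random variables. The next theorem is an approximate converse. It does not require Assumption (A).

**THEOREM 3.1.** *There is an absolute constant $C$ with the following property. Suppose that (N) and (B) hold, that $0<\varepsilon\le\kappa$, and that the integers $N,n$ satisfy*
$$N>n\ge C(\kappa/\varepsilon)^2\log(2m)\log M.\tag{3.2}$$
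*Define*
$$\rho:=\max_{N-n<N'\le N}\ \sup_{d\in S}\ \mathbb E\big(1-\hat f'_{N'}(d)/\varepsilon\big)_+.$$
*Then*
$$P(\mathcal F_N)\le32m\rho\le\frac{64m\kappa}\varepsilon\max_{N-n<N'\le N}\ \sup_{d\in S}P\big(\hat f'_{N'}(d)<\varepsilon\big).\tag{3.3}$$

In section 2 the subgradients were chosen to have a prescribed mean under the true distribution. Here we learn them from part of the sample, so that they nearly have the prescribed mean on the rest of it. This works even for an atypical sample, unless the learning procedure meets a direction of small sample slope. The procedure is the matrix exponentiated gradient method [20], used as in stochastic mirror descent [10].

Normalize $\kappa=1/4$ again, and put $\lambda:=\varepsilon/20$ and $k:=\lceil160\lambda^{-2}\log M\rceil$.

**LEMMA 3.2.** *If $j+2k\le n$, then*
$$\Phi_j\le\tfrac12\Phi_{j+2k}+4\rho+\frac p{16m}.$$

*Proof.* Let $G(D,\omega)$ be a jointly measurable subgradient of $\eta(\cdot,\omega)$ at $D$. By sublinearity,
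$$\langle G(D,\omega),\cdot\rangle\le\eta(\cdot,\omega),\qquad\langle G(D,\omega),D\rangle=\eta(D,\omega).\tag{3.4}$$
Fix $V$ as in (2.4). Starting from $W_0:=0$, define for $t=1,\dots,k$
$$D_t:=-\frac{\sinh(\lambda W_{t-1})}{\operatorname{tr}\cosh(\lambda W_{t-1})},\qquad X_t(\omega):=G(D_t,\omega)-\varepsilon V,\qquad W_t:=W_{t-1}+X_t(\omega^{j+t}).$$
Then $\|D_t\|_{\rm tr}\le1$ and $\|X_t(\omega)\|_{\rm op}\le1$. The matrix $D_t$ depends only on the first $j+t-1$ observations.

The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$. Also $e^{\pm\lambda X}\preceq(1+\lambda^2)I\pm\lambda X$ when $\|X\|_{\rm op}\le1$. Together these give
$$\operatorname{tr}\cosh(\lambda W_t)\le\big(1+\lambda^2-\lambda\langle X_t(\omega^{j+t}),D_t\rangle\big)\operatorname{tr}\cosh(\lambda W_{t-1}).$$
Iterate, and use $\operatorname{tr}\cosh(\lambda W_k)\ge\frac12e^{\lambda\|W_k\|_{\rm op}}$ and $\log(2M)\le k\lambda^2$. We find
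$$\frac{\|W_k\|_{\rm op}}k\le2\lambda-\frac1k\sum_{t=1}^k\langle X_t(\omega^{j+t}),D_t\rangle.\tag{3.5}$$

Let $\bar X_t$ and $\bar\eta_t$ be the averages of $X_t(\omega^l)$ and $\eta(\cdot,\omega^l)$ over $l=j+t,\dots,N$. Put
$$Y:=k^{-1}\sum_t\bar X_t,\qquad\bar\eta:=k^{-1}\sum_t\bar\eta_t.$$
By (3.4), $\langle\varepsilon V+Y,\cdot\rangle\le\bar\eta$. The weights in $\bar\eta$ are deterministic and do not depend on $V$. Again by (3.4),
$$-\langle\bar X_t,D_t\rangle\le\Delta_t:=\big(\varepsilon\|D_t\|_{\rm tr}-\bar\eta_t(D_t)\big)_+.$$
The function $\bar\eta_t$ averages more than $N-n$ observations, which are independent of $D_t$. Hence (2.2) gives
$$\mathbb E\,\Delta_t\le2\varepsilon\rho.\tag{3.6}$$

We now replace $Y$ by a matrix that depends on few observations. Independently of everything else, draw $k$ independent pairs $(t,l)$, with $t$ uniform on $\{1,\dots,k\}$ and then $l$ uniform on $\{j+t,\dots,N\}$. Let $\tilde Y$ be the average of the corresponding matrices $X_t(\omega^l)$. Its mean over these draws is $Y$. When the draws are fixed, it depends on at most $j+2k$ observations. By (3.5),
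$$\|\tilde Y\|_{\rm op}\le2\lambda+\frac1k\sum_t\Delta_t+\zeta_1+\zeta_2+\zeta_3,\tag{3.7}$$
where
$$\zeta_1:=\|\tilde Y-Y\|_{\rm op},\qquad\zeta_2:=\Big\|\frac1k\sum_t\big(X_t(\omega^{j+t})-\bar X_t\big)\Big\|_{\rm op},\qquad\zeta_3:=\Big|\frac1k\sum_t\langle X_t(\omega^{j+t})-\bar X_t,D_t\rangle\Big|.$$

Condition on the first $j$ observations and on the unordered collection of the others. This determines whether $\mathcal F_N$ occurs, and leaves the remaining observations in uniformly random order. Under this conditioning, $\bar X_t$ is the mean of $X_t(\omega^{j+t})$ given the preceding observations. So $\zeta_2$ and $\zeta_3$ are norms of averages of $k$ martingale differences bounded by $2$. The same is true of $\zeta_1$ after conditioning on the whole sample. By (2.8) and the choice of $k$,
$$\mathbb E\big[\mathbf 1_{\mathcal F_N}(\zeta_i-\lambda)_+\big]\le4\lambda M^{-4}p,\qquad i=1,2,3.$$
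Since $5\lambda=\varepsilon/4$ and $12\lambda M^{-4}\le\varepsilon/(32m)$, inequalities (3.6) and (3.7) give
$$\mathbb E\big[\mathbf 1_{\mathcal F_N}(\|\tilde Y\|_{\rm op}-\varepsilon/4)_+\big]\le2\varepsilon\rho+\frac{\varepsilon p}{32m}.$$

Rescale $\tilde Y$ to have norm $\varepsilon/4$ whenever its norm is larger. This changes it by $(\|\tilde Y\|_{\rm op}-\varepsilon/4)_+$ in norm. For fixed draws, (2.5) applies to the rescaled matrix. With Jensen's inequality and (2.3), we conclude that
$$\mathbb E\langle-Y,u\rangle_+\le\mathbb E\langle-\tilde Y,u\rangle_+\le\frac\varepsilon4\Phi_{j+2k}+2\varepsilon\rho+\frac{\varepsilon p}{32m}.$$
The same construction with $V=0$ gives a matrix $Y^0$ that satisfies this bound and $\langle Y^0,\cdot\rangle\le\bar\eta$. Apply Lemma 2.2(b), divide by $\varepsilon$, and take the supremum over $V$. ∎

**Proof of Theorem 3.1.** Let $R:=\lceil\log_2(8m)\rceil$. For sufficiently large $C$, condition (3.2) implies $2kR\le n$. Apply Lemma 3.2 at $j=0,2k,\dots,2k(R-1)$. Together with Lemma 2.2(a), this gives
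$$\frac p{2m}\le\Phi_0\le2^{-R}p+8\rho+\frac p{8m}\le\frac p{4m}+8\rho.$$
Thus $p\le32m\rho$. The second inequality in (3.3) holds because $1-\hat f'_{N'}(d)/\varepsilon\le2\kappa/\varepsilon$ on $S$. ∎

To express the result in terms of rate functions, put
$$I_d(a):=\sup_{t\in\mathbb R}\big\{ta-\log\mathbb E\,e^{th'_\omega(d)}\big\},\qquad\beta(\varepsilon):=\inf_{d\in S}I_d(\varepsilon).$$

**COROLLARY 3.3.** *Suppose that (N), (A), (B) and (3.2) hold, with $0<\varepsilon<c$. Then*
$$P(\mathcal F_N)\le\frac{64m\kappa}\varepsilon\,e^{-(N-n)\beta(\varepsilon)},\qquad\beta(\varepsilon)\ge\frac{(c-\varepsilon)^2}{2\kappa^2}.\tag{3.8}$$
*Moreover, for each fixed problem,*
$$\lim_{\varepsilon\downarrow0}\beta(\varepsilon)=\beta(0)=-\lim_{N\to\infty}N^{-1}\log P(\mathcal F_N).$$

*Proof.* For $d\in S$, the variable $h'_\omega(d)$ lies in $[-\kappa,\kappa]$ and has mean at least $c$. Chernoff's bound, applied in (3.3), gives the first inequality in (3.8). Hoeffding's lemma gives the second.

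Each $I_d$ is nonincreasing on $[0,c]$, so $\beta(\varepsilon)\le\beta(0)$. The function $(d,a)\mapsto I_d(a)$ is lower semicontinuous and $S$ is compact, so $\beta(\varepsilon)\to\beta(0)$. It follows from (3.8) that $\limsup_NN^{-1}\log P(\mathcal F_N)\le-\beta(0)$.

By Cramér's theorem for half-lines [3, Corollary 2.2.19], $N^{-1}\log P(\hat f'_N(d)\le0)\to-I_d(0)$ for each $d\in S$. With (3.1), this gives the matching lower limit. ∎

The limiting exponent is the one studied in [14] and [15]. What is new in (3.8) is its validity at polylogarithmic sample sizes, with a prefactor linear in $m$.

## 4. Examples.

**4.1. The median problem as a nearly worst case.** Consider (1.3) and put $a:=1/r\le1/3$. Each $\xi_i$ is positive with probability $(1-a)/2$. If at least half of the observations of some $\xi_i$ are positive, then $0$ is not the unique sample solution. Let $q$ be the probability of this event for one coordinate.

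Let $U$ be the number of positive observations of that coordinate minus the number of the others. For a fair coin, symmetry and Chebyshev's inequality give $P(0\le U\le2\sqrt N)\ge3/8$. The likelihood ratio with respect to the fair coin is $(1-a^2)^{N/2}[(1-a)/(1+a)]^{U/2}$. Therefore
$$q\ge\tfrac38e^{-Na^2-3a\sqrt N}\ge\tfrac1{26}e^{-2N/r^2}.$$

The coordinates are independent, so $0$ is the unique sample solution with probability at most $e^{-mq}$. For this probability to reach $1-\delta$, with $\delta\le1/2$, we need $mq\le2\delta$. This requires
$$N\ge\frac{r^2}2\log\frac m{52\delta}.$$
Thus, for the $\ell_1$ norm, (2.1) is optimal apart from the constant and the factor $(\log\log m)^2$.

**4.2. Two-stage and submodular problems.** Let
$$h(x,\omega)=a^\top x+\min\{q(\omega)^\top y:\ W(\omega)y=b(\omega)-L(\omega)x,\ y\ge0\},$$
and suppose that this function is finite and integrable. Its subgradients at $\bar x$ are the vectors $a-L(\omega)^\top\pi$, where $\pi$ is an optimal dual solution. In the $\ell_1$ norm, (B) therefore says that the marginal cost of each first-stage variable at $\bar x$ is at most $\kappa$ in absolute value. If (A) also holds, then (2.1) and (3.8) apply with $M=\max\{m,16\}$. The second stage may couple all the variables, and the components of the data may be dependent. The number of scenarios and the size of the second stage affect (2.1) only through $\kappa/c$.

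There is also a consequence for binary decisions. Let $F(\cdot,\omega)$ be an integrable random submodular function on the subsets of $\{1,\dots,m\}$, with marginal values in $[-\kappa,\kappa]$. Suppose that
$$\mathbb EF(X,\omega)\ge\mathbb EF(\bar X,\omega)+c\,|X\triangle\bar X|\quad\text{for all }X.$$
The Lovász extension [9] of $F(\cdot,\omega)$ is convex, and its subgradients lie in $[-\kappa,\kappa]^m$. On the unit cube it equals $\int_0^1F(\{i:x_i>t\},\omega)\,dt$. Integrating the displayed inequality gives (A) in the $\ell_1$ norm. Hence (2.1) suffices for $\bar X$ to be the unique minimizer of the sample average with probability $1-\delta$. The general estimate for discrete problems [7] grows with the logarithm of the number of feasible points, which here is linear in $m$.

**4.3. Two obstructions.** Some restriction on the norm is necessary. Let $\Theta=[-1,1]^m$ and $h(x,\omega)=\|x\|_\infty+2\sigma x_i$, where $\omega=(i,\sigma)$ is uniform on $\{1,\dots,m\}\times\{-1,1\}$. In the $\ell_\infty$ norm, (A) and (B) hold at $\bar x=0$ with $c=1$ and $\kappa=3$.

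Suppose that $N\le m/8$. By Markov's inequality, with probability at least $3/4$ more than half of the observations have an index that occurs only once. Set $x_i=-\sigma$ for those observations, and set the other coordinates to zero. Then $\hat f_N(x)<0=\hat f_N(0)$, so $\bar x$ does not solve (1.2).

Next, Theorem 2.1 is not a consequence of uniform convergence. We adapt the construction of Feldman [4]. A greedy choice gives a set $\mathcal Z\subset\{-1,1\}^m$ of at least $e^{m/32}$ vectors with pairwise inner products at most $m/4$. Let $\omega$ be a uniformly random subset of $\mathcal Z$, and put
$$h(x,\omega):=\max\Big\{\tfrac14\|x\|_1,\ \max_{z\in\omega}z^\top x\Big\}.$$
In the $\ell_1$ norm, (A) and (B) hold at zero with $c=1/4$ and $\kappa=1$.

With probability at least $1-\exp(-2^{-N}e^{m/32})$, some $z\in\mathcal Z$ lies in none of the sampled subsets. For $d=z/m$ we then have $f'(d)=5/8$ and $\hat f'_N(d)=1/4$. So the uniform error in the directional derivatives stays above $c$ until $N$ is of order $m$.

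## 5. Conclusions.

For convex problems with a unique sharp minimum and bounded directional derivatives in the $\ell_1$ norm, dropping separability increases the worst-case sample size for exact solution by at most a factor of order $(\log\log m)^2$. For any fixed margin $\varepsilon/\kappa$, one-dimensional probabilities control the failure probability once the sample size is of order $\log^2m$. Both upper bounds extend to all norms satisfying (N), with the matrix size $M$ in the logarithms.

The results have limitations. The absolute constants are large and have not been optimized, and the ratio $\kappa/c$ may itself be very large in a given model. We do not know whether the factor $(\log\log M)^2$ in Theorem 2.1 is necessary, or whether the product of logarithms in (3.2) can be reduced to a single one. Finally, all our exactness statements concern a unique optimal solution. The case of multiple solutions, treated asymptotically in [14], is not covered.
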